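# The Exact Sampling Budget of Multi-stage Variable Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many measurements are needed to find the $k$ variables, out of $p$, that matter for a response, when every variable assayed in every sample has unit cost. The active variables and the response have an arbitrary fixed joint law, so cancellations and pure interactions are allowed. The other variables are independent noise. Under a nondegeneracy condition, the optimal budget with $r$ stages is $(C_r+o(1))\,p\log p$, and we give a single-letter formula for $C_r$ for every $r$, including fully sequential designs. One procedure attains all of these constants, and $k+1$ stages always suffice. Without the nondegeneracy condition we obtain the exact sample size for sure screening, and a dichotomy: the optimal sequential budget is of order $p$ if the model has a staircase property and of order $p\log p$ if it does not.

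**Index Terms:** variable screening, multi-stage design, support recovery, interactions, adaptive sampling, reverse hypercontractivity.

## I. Introduction

In many prediction problems the cost of a sample grows with the number of variables assayed, although few variables matter. Firouzi, Hero and Rajaratnam [1] exploited this with a two-stage design called SPARCS. It assays all $p$ variables on a few samples, discards most of them by correlation screening [2], and spends the remaining budget on the survivors. Their recovery guarantee uses order $\log p$ full samples. It assumes that every active variable is more correlated with the response than every inactive one. They left open how much further stages could gain.

The assumption fails in familiar situations. A suppressor variable in a linear model has a nonzero coefficient and no correlation with the response. Interacting genetic loci may have little or no marginal effect [3]. Such a variable can be recognized only if it is assayed together with the right partners, and the partners are unknown too. It is then unclear whether anything can be discarded early.

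We solve this design problem to first order, for fixed $k$ and $p\to\infty$. First, we find the exact number of full samples at which sure screening becomes possible. Below it, no screening rule beats a random list.

Second, and this is the main result, we find the optimal budget $(C_r+o(1))\,p\log p$ for every number $r$ of stages. For independent predictors and $K=\{1,\dots,k\}$, the fully sequential constant is

$$
C_\infty=\max_{T\subsetneq K}\ \min_{U\subseteq K\setminus T}\ \frac{|U|-1}{I(X_U;Y\mid X_T)},
$$

where sets $U$ with zero denominator are omitted. The numerator has a simple meaning. Locating $|U|$ variables takes $|U|\log p$ nats. Just after $(|U|-1)\log p$ nats, far fewer than $p$ false candidates remain, so most variables belong to none and can be dropped. The converse shows that no design can start saving earlier.

Third, we prove a dichotomy. A budget of order $p$ suffices exactly when the active variables can be ordered so that each is informative given its predecessors. Every other model needs order $p\log p$.

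These results can be compared with the Shannon theory of screening experiments and support recovery [4]–[6]. That theory counts complete samples, and our one-stage constant $C_1$ is its classical threshold. To our knowledge the constants for $r\ge2$ are new.

They can also be compared with distilled sensing [7] and sequential thresholding [8], where every active coordinate is recognizable on its own. Sparse linear regression with limited attribute observation is treated in [10], up to logarithmic factors. The closest sampling model is that of Castro, Lugosi and Savalle [9], who detect a correlated set of variables by adaptive sensing. For unstructured sets their upper bound contains a logarithm of the dimension that their lower bound lacks. Our dichotomy shows that for support recovery with fixed $k$ the logarithm is necessary. Staircase conditions are known to govern learning by gradient methods and statistical queries [11], [12]. Here such a condition governs the cost of the data, with computation unrestricted.

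The proofs borrow several ideas. The set functions that define $C_r$ resemble those for extension thresholds in random graphs [13]. Lemma 2 adapts channel resolvability [14], [15] to adaptive sampling. Reverse hypercontractivity comes from [16], [17] and was used for converse theorems in [18]. The new step is Lemma 5. It shows that an adaptive design must, with probability bounded away from zero, neglect all the unscreenable active variables at once.

Section II defines the model and the procedure. Section III states the results, and Section IV evaluates them in examples. Proofs are in the Appendix.

## II. Multi-stage method for variable screening

### A. Motivation and definition

We call the elements of $K=\{1,\dots,k\}$ *roles*. Let $P$ be a law on $\mathcal X^k\times\mathcal Y$ and $\pi$ a law on $\mathcal X$, where both spaces are standard Borel. The unknown parameter is a tuple $\mathbf s=(s_1,\dots,s_k)$ of distinct indices in $\{1,\dots,p\}$. In each sample, $(X_{s_1},\dots,X_{s_k},Y)$ has law $P$. The other variables are i.i.d. with law $\pi$ and independent of these. The *support* is $S=\{s_1,\dots,s_k\}$. Throughout, $k$, $P$ and $\pi$ are fixed, $p\to\infty$, and logarithms are natural.

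Before sample $t$, a procedure chooses a nonempty panel $A_t\subseteq\{1,\dots,p\}$, using the past and a random seed. It then observes $(X_{A_t},Y)$ from a fresh sample. It has *budget* $\mu$ if, on every run,

$$
\sum_t|A_t|\le\mu. \tag{1}
$$

This is the linear cost of [1]. An *$r$-stage* procedure takes its samples in $r$ batches and fixes all panels of a batch before seeing any of its samples. The value $r=\infty$ imposes no restriction, and we call such procedures *sequential*. The *error* of the output $\hat S$ is $\max_{\mathbf s}\mathbb P_{\mathbf s}(\hat S\ne S)$.

### B. Screening stage

We describe the procedure for finite alphabets, where it needs only $k$, $\pi$, $r$ and $\mu$. Other alphabets are first quantized on a sufficiently fine fixed partition.

For a set $V$ of variables, write $\hat f(V)=\mathrm{KL}(\hat P_{X_V,Y}\,\|\,\pi^V\times\hat P_Y)$, where hats denote empirical laws. The first stage draws $n=\lfloor\mu/p\rfloor-1$ full samples and computes the scores

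$$
\hat g(V)=|V|\log p-n\hat f(V),\qquad |V|\le k .
$$

Put $\omega=\sqrt{\log p}$. Given a set $\hat T$ of confirmed variables, the *shortlist* consists of $\hat T$ and every $j\notin\hat T$ for which some $V\supseteq\hat T\cup\{j\}$ with $|V|\le k$ satisfies

$$
\hat g(V)\le\hat g(V')+\log p-2\omega\quad\text{for all }V'\text{ with }\hat T\subseteq V'\subseteq V\setminus\{j\}. \tag{2}
$$

### C. Confirmation stages

Start with $\hat T=\emptyset$. Each of the stages $2,\dots,r$ does the following.

1. Form the shortlist from the first-stage scores and the current $\hat T$.
2. Draw $\lceil\log^2p\rceil$ new samples of the shortlist.
3. Add $j$ to $\hat T$ if, on these new samples, $\hat f(V)-\hat f(V\setminus\{j\})\ge1/\omega$ for some subset $V\ni j$ of the shortlist with $|V|\le k$.

The output is a $k$-set containing $\hat T$ that minimizes $\hat g$. The procedure gives up if a shortlist has more than $pe^{-\omega}$ members or if $|\hat T|>k$.

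The confirmation stages cost $o(p)$ in total, so (1) holds for large $p$. The running time is $p^{O(k)}$. A variable omitted from one shortlist can enter a later one, because the first-stage data are screened again whenever $\hat T$ grows.

## III. Asymptotic analysis

### A. Notations and assumptions

For $V\subseteq K$ define

$$
f(V)=\mathrm{KL}(P_{X_V,Y}\,\|\,\pi^V\times P_Y),\qquad f(U\mid T)=f(T\cup U)-f(T).
$$

We write $i$ for $\{i\}$ where no confusion arises. If all predictors are i.i.d. with law $\pi$, then $f(U\mid T)=I(X_U;Y\mid X_T)$. In general $f(i\mid T)=\mathbb E\,\mathrm{KL}(P_{X_i\mid X_T,Y}\|\pi)$ for $i\notin T$. This is nonnegative and, by convexity, nondecreasing in $T$. Hence $f$ is monotone and supermodular.

**Assumption 1.** $f(K)<\infty$, and $f(K)>f(K\setminus i)$ for every role $i$.

The second condition says that no active variable is itself independent noise. Let $\ell$ be the density of $P$ with respect to $\pi^k\times P_Y$, and let $\ell_V=\int\ell\,d\pi^{K\setminus V}$.

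**Assumption 2.** One of the following holds.

- (i) There is $b>0$ such that $\ell\ge b\,\ell_{K\setminus i}$ for every role $i$.
- (ii) $P$ is a nonsingular Gaussian law and $\pi$ is standard normal.

Case (i) includes every finite model with full support. It also includes independent predictors with a categorical response whose class probabilities are bounded away from zero. Case (ii) includes the Gaussian linear model with a correlated active block.

For a *rate* $c>0$ define

$$
g(V)=|V|-cf(V),\qquad h(T)=\min_{V\supseteq T}g(V),\qquad \Phi(T)=\{j\in K:\ h(T\cup j)<h(T)+1\}.
$$

The function $g$ is submodular, and $T\subseteq\Phi(T)$. We write $\Phi_c$ when the rate matters. Informally, $\Phi(T)$ is the set of roles that $c\log p$ full samples can shortlist once the roles in $T$ are located.

Call $T$ *decisive* if $g(K)<g(V)$ whenever $T\subseteq V\subsetneq K$. For finite $r$, let

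$$
C_r=\inf\{c>0:\ \Phi_c^{\,r-1}(\emptyset)\text{ is decisive at rate }c\}, \tag{3}
$$

where the exponent denotes iteration. Also let

$$
C_\infty=\max_{T\subsetneq K}\ \min_{\substack{U\subseteq K\setminus T\\ f(U\mid T)>0}}\frac{|U|-1}{f(U\mid T)}. \tag{4}
$$

In particular, $C_1=\max_{T\subsetneq K}(k-|T|)/(f(K)-f(T))$.

A *witness* for $j\notin T$ over $T$ is a set $V\supseteq T\cup j$ such that $g(V)<g(V')+1$ whenever $T\subseteq V'\subseteq V\setminus j$. Taking $V'=V\setminus j$ shows that a witness has $f(V)>f(V\setminus j)$.

**Lemma 1.** Let Assumption 1 hold.

- (a) A role $j\notin T$ lies in $\Phi(T)$ if and only if it has a witness over $T$. The witness can be chosen inside $\Phi(T)$.
- (b) The set $\Phi_c(T)$ is nondecreasing in $c$ and $T$. Decisiveness is preserved when $c$ or $T$ increases.
- (c) There is $T\ne K$ with $\Phi_c(T)=T$ if and only if $c\le C_\infty$. Such a set is not decisive. Moreover, $C_r=C_\infty$ for all $r\ge k+1$.

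*Proof of Lemma 1:* See Appendix. □

### B. High dimensional asymptotic analysis for screening

By Lemma 1(a), $\Phi_c(\emptyset)=K$ exactly when $c$ exceeds

$$
C_{\rm scr}=\max_{j\in K}\ \min_{\substack{V\ni j\\ f(V)>f(V\setminus j)}}\ \max_{V'\subseteq V\setminus j}\frac{|V\setminus V'|-1}{f(V)-f(V')} .
$$

**Proposition 1.** Let Assumption 1 hold, and suppose that $\lfloor c\log p\rfloor$ full samples are observed.

- (a) If $c>C_{\rm scr}$, then with probability tending to one the shortlist for $\hat T=\emptyset$ contains $S$ and has size $o(p)$.
- (b) If $c<C_{\rm scr}$, then any list of at most $d$ variables computed from the data contains $S$ with probability at most $d/p+o(1)$, for uniformly random $\mathbf s$.

*Proof of Proposition 1:* See Appendix. □

This gives the best budget for designs of the SPARCS form, whatever screening statistic they use. Such a design takes $n$ full samples, keeps $d$ variables, assays them $t-n$ more times, and selects among them. Suppose its budget is $cp\log p$ with $c<C_{\rm scr}$. Vanishing error forces $d\sim p$, and hence $t\le(c+o(1))\log p$. Part (b), applied to the final output, then gives a contradiction. Above $C_{\rm scr}$, one confirmation stage completes the recovery.

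### C. High dimensional asymptotic analysis for support recovery

The next proposition is the main result.

**Proposition 2.** Let Assumption 1 hold, let $r\in\{1,2,\dots,\infty\}$, and let $\mu=cp\log p$.

- (a) If $c>C_r$, the procedure of Section II with $\min(r,k+1)$ stages has error tending to zero.
- (b) If $c<C_r$ and Assumption 2 holds, there is $\epsilon>0$ such that, for all large $p$, every $r$-stage procedure with budget $\mu$ has error at least $\epsilon$. This includes procedures that know $P$ and have unlimited computation.

*Proof of Proposition 2:* See Appendix. □

So an optimal allocation spends all but a vanishing fraction of the budget on one batch of full samples. Unequal allocation and adaptively chosen partial panels give no further first-order gain.

The error in (b) need not tend to one. Ignoring a random fraction $\delta$ of the variables saves that fraction of the budget and adds at most about $k\delta$ to the error. Section IV shows that Assumption 2 cannot be dropped.

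Call the model a *staircase* if the roles have an ordering $i_1,\dots,i_k$ with $f(i_u\mid\{i_1,\dots,i_{u-1}\})>0$ for every $u$. Let $\mu^*(p,\epsilon)$ be the least budget of a sequential procedure with error at most $\epsilon$.

**Proposition 3.** Let Assumption 1 hold and fix $\epsilon\in(0,1)$. If the model is a staircase, then $C_\infty=0$ and $\mu^*(p,\epsilon)=\Theta(p)$. Otherwise $C_\infty>0$ and

$$
\frac{1-\epsilon}{k}\,C_\infty-o(1)\ \le\ \frac{\mu^*(p,\epsilon)}{p\log p}\ \le\ C_\infty+o(1).
$$

*Proof of Proposition 3:* See Appendix. □

### D. High dimensional asymptotic analysis for prediction

The same thresholds govern prediction. A predictor is a conditional law $\hat Q(\cdot\mid X_1,\dots,X_p)$ computed from the data. It need not be sparse. Its excess logarithmic loss is $\mathbb E_X\,\mathrm{KL}(P_{Y\mid X_{\mathbf s}}\|\hat Q(\cdot\mid X))$.

**Proposition 4.** Suppose that the alphabets are finite, all predictors are i.i.d. with law $\pi$, and Assumptions 1 and 2 hold. An $r$-stage procedure with budget $cp\log p$ whose excess loss tends to zero in probability, uniformly in $\mathbf s$, exists if $c>C_r$ and does not exist if $c<C_r$.

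*Proof of Proposition 4:* See Appendix. □

## IV. Numerical comparisons

All values in this section are exact evaluations of the formulas above.

*a) A suppressor variable.* For standardized Gaussian variables, $f(V)$ is $-\frac12$ times the log determinant of the correlation matrix of $(X_V,Y)$. Let $k=2$, with $\mathrm{Cor}(X_1,Y)=\rho_1\ne0$, $\mathrm{Cor}(X_1,X_2)=\rho_2\ne0$, $\mathrm{Cor}(X_2,Y)=0$ and $\rho_1^2+\rho_2^2<1$. Both regression coefficients are nonzero, and

$$
C_2=C_{\rm scr}=\frac{2}{-\log(1-\rho_1^2-\rho_2^2)},\qquad C_3=0 .
$$

Already in this linear model, a third stage beats every two-stage design by an unbounded factor.

*b) Interactions.* Let the predictors be fair bits. In each sample, draw a random nonempty set $E\subseteq K$. The response reports $E$, together with the parity of $X_E$ passed through a binary symmetric channel of capacity $\iota\in(0,\log2)$. Then $f(V)=\iota\Pr(E\subseteq V)$. We consider three laws for $E$.

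- *Pure interaction:* $E=K$. Then $\iota C_1=k$, and $\iota C_r=k-1$ for all $r\ge2$.
- *Chain:* $E$ is uniform on $\{1\},\{1,2\},\{2,3\},\dots,\{k-1,k\}$. For $\theta=c\iota/k<1$, the map $\Phi$ extends an initial segment by the largest integer below $1/(1-\theta)$. Hence $\iota C_r=k\,(1-1/\lceil k/(r-1)\rceil)$ for $r\ge2$.
- *One hidden variable:* $E=K$ with probability $1/2$, and otherwise $E$ is a uniform singleton from $\{1,\dots,k-1\}$.

**Table I.** Budget constants multiplied by $\iota$, for $k=6$.

| Model | $C_1$ | $C_{\rm scr}$ | $C_2$ | $C_3$ | $C_4=C_5=C_6$ | $C_7=C_\infty$ |
|---|---|---|---|---|---|---|
| Pure interaction | 6 | 5 | 5 | 5 | 5 | 5 |
| Chain | 6 | 5 | 5 | 4 | 3 | 0 |
| One hidden variable | 6 | 5 | 2 | 0 | 0 | 0 |

The chain shows that $k+1$ stages can be necessary. The last row shows that discarding variables permanently can be suboptimal even with two stages.

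*c) A noiseless model.* Take fair bits, $k=4$ and $Y=(X_1\oplus X_2,X_1\oplus X_3,X_1\oplus X_4)$. Formula (4) gives $1/\log2$, but half of this suffices. Among $\lceil\omega\rceil$ full samples there is, with high probability, one whose response shows that exactly two active bits equal one. In that sample, the smaller value class has at most $p/2$ variables, and exactly two are active. Proposition 2(a) finds these two at cost $(\frac12+o(1))\,p\log_2p$. The other two then form a staircase and cost $o(p\log p)$.

## V. Conclusion

We have determined the first-order cost of variable screening for every number of stages. The results concern fixed $k$, independent inactive variables, and panels chosen before the response is seen. Growing $k$, dependent inactive variables, and the exact constant without Assumption 2 are not settled here.

## VI. Appendix

Subsection A proves Lemma 1. Subsection B develops the tools for the converses. Subsection C proves the propositions.

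### A. Lemma 1 and witnesses

*Proof of Lemma 1:* Let $j\in\Phi(T)\setminus T$, and let $V$ attain $h(T\cup j)$. Then $g(V)<h(T)+1\le g(V')+1$ for every $V'\supseteq T$, so $V$ is a witness. Each $i\in V$ has $h(T\cup i)\le g(V)<h(T)+1$, so $V\subseteq\Phi(T)$.

Conversely, let $V$ be a witness for $j$ over $T$. It remains one at every larger rate, because $f$ is monotone. Let $T'\supseteq T$, and let $V_0$ attain $h(T')$. If $j\in V_0$, then $h(T'\cup j)=h(T')$. Otherwise $T\subseteq V\cap V_0\subseteq V\setminus j$, and submodularity gives

$$
h(T'\cup j)\le g(V\cup V_0)\le g(V_0)+g(V)-g(V\cap V_0)<h(T')+1 .
$$

In both cases $j\in\Phi(T')$. This proves (a) and the first claim of (b). The second claim of (b) is immediate.

For (c), any minimizer in $h(T)$ lies inside $\Phi(T)$. Hence $\Phi(T)=T$ if and only if $g(T\cup U)\ge g(T)+1$ for all nonempty $U\subseteq K\setminus T$. This says that $c$ is at most the inner minimum in (4). A decisive set has $\Phi(T)=K$, so a fixed point other than $K$ is not decisive. By (b), the iterates of $\emptyset$ reach the least fixed point within $k$ steps. For $r\ge k+1$, the condition in (3) therefore holds exactly when $c>C_\infty$. □

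### B. Notations and preliminaries

From now on $\mu\le p^2$, and $\mathbb P$ denotes the true experiment with $\mathbf s$ uniformly random. All $o(1)$ terms are uniform over procedures and over the pools introduced below.

**Generic rates.** Call $c$ *generic* if $c(f(V)-f(V'))$ is never a nonzero integer. All but countably many rates are generic. Fix a generic $c$ and a set $T\subseteq K$. Let $B$ be a largest minimizer of $g$ among the supersets of $T$, and put $N=K\setminus B$. Then $T\subseteq B\subseteq\Phi(T)$, and

$$
cf(U\mid B)<|U|\qquad\text{for all nonempty }U\subseteq N. \tag{5}
$$

If $T$ is not decisive, genericity shows that $K$ is not a minimizer, so $N\ne\emptyset$.

Suppose $i\notin\Phi(T)$. For $i\in U\subseteq N$ we have $g(B\cup U)\ge h(T\cup i)\ge g(B)+1$, that is, $cf(U\mid B)\le|U|-1$. By genericity this is strict when $|U|\ge2$. Together with (5), it gives

$$
f(i\mid B)=0,\qquad cf(U\mid B)<|U\setminus i|\quad\text{for all }U\subseteq N\text{ with }U\setminus i\ne\emptyset. \tag{6}
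$$

**The truncated experiment.** Put $n=\lfloor c\log p\rfloor$, and call the first $n$ assays of each variable *early*. The experiment $\mathbb P^B$ differs from $\mathbb P$ in one respect: a variable with a role in $N$ returns an independent draw from $\pi$ at every assay that is not early. Consequently,

$$
\mathbb P\text{ and }\mathbb P^B\text{ agree on runs in which each }s_l,\ l\in N,\text{ is assayed at most }n\text{ times.} \tag{7}
$$

Condition on $\mathbf s_B$. Let $Z_t$ consist of the response and the variables $\mathbf s_B$ in sample $t$, whether assayed or not. Under the reference measure $\mathbb Q$, the $Z_t$ keep their law, and all other values are independent draws from $\pi$. For $U\subseteq N$ put

$$
\lambda_U=\frac{\ell_{B\cup U}}{\ell_B},\qquad L_U(\mathbf s)=\prod_t\lambda_{U_t}(X_{t,\mathbf s_{U_t}},Z_t),
$$

where $U_t$ is the set of $l\in U$ such that $s_l$ has an early assay in sample $t$. Then $L_N(\mathbf s)$ is the density of $\mathbb P^B(\cdot\mid\mathbf s)$ with respect to $\mathbb Q$.

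The next lemma holds for any $B$ and any model with $f(K)<\infty$.

**Lemma 2.** Let $\Theta_l$, $l\in N$, be disjoint nonempty sets of variables outside $\mathbf s_B$, called *pools*. Write $\operatorname{avg}$ for the mean over $\mathbf s_N\in\prod_l\Theta_l$, and put $q_U=\prod_{l\in U}|\Theta_l|$. Suppose that, for a fixed $\zeta>0$,

$$
nf(U\mid B)\le\log q_U-2\zeta\log p\qquad\text{whenever }U\subseteq N\text{ and }f(U\mid B)>0 . \tag{8}
$$

Then $\mathbb E_{\mathbb Q}|\operatorname{avg}L_N-1|=o(1)$. If also $f(N\mid B)>0$ and $\mathbf s_N$ is uniform on $\prod_l\Theta_l$, then in the truncated experiment $\hat S=S$ has probability $o(1)$.

*Proof of Lemma 2:* Fix $U\subseteq N$, and for $l\in U$ put $w_l=f(l\mid B\cup\{l'\in U:l'<l\})\ge0$. Supermodularity gives $f(U_t\mid B)\le\sum_{l\in U_t}w_l$. Each role has at most $n$ early assays, so

$$
\sum_tf(U_t\mid B)\le n\sum_{l\in U}w_l=nf(U\mid B).
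$$

Now work under $\mathbb P^B(\cdot\mid\mathbf s)$. The set $U_t$ is determined before sample $t$. For each nonempty $U'\subseteq U$, the terms of $\log L_U$ with $U_t=U'$ therefore form an initial segment, of length at most $n$, of an i.i.d. sequence with mean $f(U'\mid B)$. By the strong law, the largest of the first $n$ centered partial sums is $o(n)$ in probability. Hence, by (8), the event

$$
\mathcal A(\mathbf s)=\{L_U(\mathbf s)\le p^{-\zeta}q_U\ \text{ for all }U\text{ with }f(U\mid B)>0\}
$$

has probability $1-o(1)$. So $\Lambda=\operatorname{avg}(L_N1_{\mathcal A})$ satisfies $\mathbb E_{\mathbb Q}\Lambda=1-o(1)$.

Suppose that $\mathbf s_N$ and $\mathbf s'_N$ agree exactly on $U$. Then $L_N(\mathbf s)L_N(\mathbf s')/L_U(\mathbf s)$ has $\mathbb Q$-mean one, with $0/0=0$. Indeed, integrating the unshared variables out of its $t$-th factor leaves $\lambda_{U_t}$, which has conditional mean one.

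If $f(U\mid B)>0$, it follows that $\mathbb E_{\mathbb Q}[L_N(\mathbf s)L_N(\mathbf s')1_{\mathcal A(\mathbf s)}]\le p^{-\zeta}q_U$. Such pairs make up a fraction at most $1/q_U$ of all pairs. If $f(U\mid B)=0$, then $L_U=1$ and the expectation is at most one. Thus $\mathbb E_{\mathbb Q}\Lambda^2\le1+2^kp^{-\zeta}$, and $\Lambda\to1$ in mean square. Since $\operatorname{avg}L_N-\Lambda$ is nonnegative with mean $o(1)$, the first claim follows.

At most one tuple in $\prod_l\Theta_l$ has support $\hat S$. Its contribution to $\Lambda$ is at most $p^{-\zeta}$ when $f(N\mid B)>0$. This proves the second claim. □

**Lemma 3.** Let Assumption 1 hold.

- (a) If $T$ is not decisive, then $\mathbb P^B(\hat S=S)=o(1)$.
- (b) If $i\notin\Phi(T)$, and $H$ is a set of at most $d$ variables computed from the data, then $\mathbb P^B(s_i\in H)\le d/p+o(1)$.

*Proof of Lemma 3:* Let $q=\lceil p^{1-\alpha}\rceil$ for a small fixed $\alpha>0$.

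For (a), generate $\mathbf s$ by drawing $\mathbf s_B$, then uniformly random disjoint pools of size $q$ outside $\mathbf s_B$, then one uniform element of each pool. By symmetry $\mathbf s$ is uniform. By (5), condition (8) holds when $\alpha$ and $\zeta$ are small. Also $f(N\mid B)>0$ by Assumption 1. Apply Lemma 2 conditionally on $\mathbf s_B$ and the pools.

For (b), draw such pools only for the roles in $M=N\setminus i$. Let $J$ be the set of variables outside $\mathbf s_B$ and these pools, and draw $s_i$ uniformly from $J$. Note that $|J|=p-o(p)$. By (6), condition (8) holds with $\Theta_i=\{j\}$ for each $j\in J$. Conditionally on $\mathbf s_B$ and the pools,

$$
\mathbb P^B(s_i\in H)=\frac1{|J|}\sum_{j\in J}\mathbb E_{\mathbb Q}\Big[1\{j\in H\}\operatorname*{avg}_{\mathbf s_M}L_N(\mathbf s_M,j)\Big]\le\frac d{|J|}+o(1).\qquad\square
$$

Lemma 3 treats one role at a time, and a union bound over roles loses a factor $k$. The exact constant requires a joint statement, for which we use Assumption 2.

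For $0<\eta<1$ define a channel $\mathsf N_\eta$ on $\mathcal X$. In case (i), it keeps its input with probability $1-\eta$ and otherwise redraws it from $\pi$. In case (ii), it multiplies its input by $1-\eta$ and adds centered Gaussian noise of variance $1-(1-\eta)^2$. Both channels are reversible with respect to $\pi$. The following is a form of reverse hypercontractivity [16], [17].

**Lemma 4.** Let $x\sim\pi$, let $\tilde x$ be its image under $\mathsf N_\eta$, and let $m=\lceil2/\eta^2\rceil$. For bounded $\phi,\psi\ge0$,

$$
\mathbb E[\phi(\tilde x)^m\psi(x)^m]\ge(\mathbb E_\pi\phi)^m(\mathbb E_\pi\psi)^m .
$$

*Proof of Lemma 4:* For standard normal variables with correlation $1-\eta$, Borell's inequality [16] states that $\mathbb E[F(\tilde x)G(x)]\ge(\mathbb EF^a)^{1/a}(\mathbb EG^a)^{1/a}$ for $F,G\ge0$ and $0<a\le\eta$. Taking $a=1/m$ settles case (ii).

In case (i), normalize both means to one and put

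$$
\Xi=\mathbb E_\pi[(\phi-1)_+(1-\psi)_++(\psi-1)_+(1-\phi)_+].
$$

Bernoulli's inequality gives $\mathbb E_\pi(\phi\psi)^m\ge1+m(\mathbb E_\pi\phi\psi-1)\ge1-m\Xi$. For $z\ge0$,

$$
z^m\ge1+m(z-1)+\tbinom m2(z-1)_+^2+(m-1)(1-z)_+^2 .
$$

Apply this to $\phi$ and $\psi$, and use the inequality of arithmetic and geometric means. The result is $\mathbb E_\pi\phi^m\,\mathbb E_\pi\psi^m\ge1+(m-1)\sqrt{2m}\,\Xi$. The left side of the lemma equals $(1-\eta)\mathbb E_\pi(\phi\psi)^m+\eta\,\mathbb E_\pi\phi^m\,\mathbb E_\pi\psi^m$. It is at least one, because $\eta(m-1)\sqrt{2m}\ge m$. □

**Lemma 5.** Let Assumptions 1 and 2 hold, and let $i\notin\Phi(T)$. Let $G_l$, $l\in N$, be sets of variables computed from the data and the seed, with $|G_i|\ge\delta p$ on every run. Put $\mathcal D=\{s_l\in G_l\text{ for all }l\in N\setminus i\}$. Then

$$
\mathbb P^B(\mathcal D,\ s_i\in G_i)\ge\big(\delta\,\mathbb P^B(\mathcal D)\big)^m-o(1),
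$$

where $m$ depends only on $P$, $\pi$ and $c$.

*Proof of Lemma 5:*

*Step 1: a slightly cleaner model.* For small $\eta$ there is a law $\tilde P$ that becomes $P$ when coordinate $i$ is passed through $\mathsf N_\eta$. In case (i), its density is $(\ell-\eta\ell_{K\setminus i})/(1-\eta)$. In case (ii), subtract the noise variance from the variance of $X_i$ and rescale that coordinate. The covariance stays positive definite for small $\eta$.

Mark quantities of $\tilde P$ by a tilde. In both cases $\tilde f(i\mid B)=0$. Also $\tilde f\to f$ as $\eta\to0$, by dominated convergence in (i) and by the Gaussian formula in (ii). Fix $\eta$ so small that (6) holds for $\tilde f$, and take $m$ from Lemma 4.

Draw the pools for $M=N\setminus i$ and the remainder $J$ as in Lemma 3(b). Choose $\alpha$ small enough for (8) to hold for $\tilde f$ when $\Theta_i$ is a singleton. By Jensen's inequality, it suffices to prove the lemma conditionally on $\mathbf s_B$ and these pools.

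Under $\mathbb Q$, let $j$ be uniform in $J$ and independent of the run. Put $\chi=1\{j\in G_i\}$. Let $(t_u,x_u)$, $u=1,\dots,n$, be the times and values of the early assays of $j$. If there are fewer than $n$, pad the list with $t_u=\infty$ and fresh draws from $\pi$. Obtain each $\tilde x_u$ by passing $x_u$ independently through $\mathsf N_\eta$.

For $\mathbf s_M$ in the product of the pools, define

$$
\tilde\rho_t(x\mid\mathbf s_M)=\frac{\tilde\lambda_{M_t\cup i}(X_{t,\mathbf s_{M_t}},x,Z_t)}{\lambda_{M_t}(X_{t,\mathbf s_{M_t}},Z_t)} .
$$

Set it equal to one if $t=\infty$ or the denominator vanishes. As a function of $x$, it is a probability density with respect to $\pi$. For $0\le u\le n$ let

$$
D_u=\operatorname*{avg}_{\mathbf s_M}\Big[1_{\mathcal D}\,L_M(\mathbf s_M)\prod_{v\le u}\tilde\rho_{t_v}(\tilde x_v\mid\mathbf s_M)\Big].
$$

Let $W_u\ge D_u$ be the same average without the indicator.

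By reversibility, integrating out $\tilde x_v$ turns $\tilde\rho_{t_v}$ into the corresponding conditional density of $P$ at $x_v$. Therefore

$$
\mathbb P^B(\mathcal D,\ s_i\in G_i)=\mathbb E_{\mathbb Q}[D_n\chi],\qquad\mathbb P^B(\mathcal D)=\mathbb E_{\mathbb Q}D_n . \tag{9}
$$

Reversibility also lets us regard the $\tilde x_u$ as the data. The procedure is then a randomized one that passes each $\tilde x_u$ through $\mathsf N_\eta$ before using it. In this view, $W_n$ is the averaged likelihood of Lemma 2 for the model $\tilde P$ and $\Theta_i=\{j\}$. Hence

$$
\mathbb E_{\mathbb Q}|W_n-1|=o(1). \tag{10}
$$

*Step 2: decoupling a typical variable.* Realize $\mathbb Q$ as follows. Let $\mathcal I_0$ consist of the seed, all $Z_t$, all values of the pool variables, and an independent table of answers to assays that are not early. Answer the early assays of variables in $J$, in order of request, from a further i.i.d. sequence $\xi_1,\dots,\xi_{n|J|}$ with law $\pi$. Break ties by index, and deal out the unused terms as padding at the end. The variable and the time to which $\xi_w$ belongs are then determined by $\mathcal I_0$ and $\xi_{<w}$.

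Let $\mathcal I_1$ record the early assay times of the pool variables and the sets $G_l\cap\Theta_l$ for $l\in M$. Write $\mathcal I=(\mathcal I_0,\mathcal I_1)$. Both $D_u$ and $W_u$ are functions of $\mathcal I$ and $(t_v,\tilde x_v)_{v\le u}$.

The record $\mathcal I_1$ takes at most $(2(\mu+1)^n)^{kq}$ values, so its entropy is $O(q\log^2p)=o(p)$. By the chain rule,

$$
\sum_w\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(\mathrm{Law}(\xi_w\mid\mathcal I,\xi_{<w})\,\|\,\pi\big)=I(\xi;\mathcal I_1\mid\mathcal I_0)=o(p).
$$

Group these terms by the variable to which $\xi_w$ belongs. By convexity, conditioning on less can only decrease the expected divergences. Dividing by $|J|$ gives

$$
\sum_{u\le n}\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(\mathrm{Law}(x_u\mid\mathcal I,j,t_{\le u},x_{<u})\,\|\,\pi\big)=o(1). \tag{11}
$$

Define a law $\mathbb Q^*$ of $(\mathcal I,j,t_1,x_1,\dots,t_n,x_n,\chi)$ by generating these entries in order. Use the conditional laws of $\mathbb Q$, except that each $x_u$ is a fresh draw from $\pi$. The left side of (11) is the divergence of $\mathbb Q$ from $\mathbb Q^*$ on these entries. Attach the $\tilde x_u$ through the same channel under both laws. By Pinsker's inequality, the two laws are at total variation distance $o(1)$. They give $\mathcal I$ the same distribution.

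*Step 3: a product inequality.* Write $\mathbb E^*$ for expectation under $\mathbb Q^*$, and let $\mathcal F_u=\sigma(\mathcal I,j,(t_v,x_v,\tilde x_v)_{v\le u})$. Given $\mathcal F_{u-1}$ and $t_u$, the pair $(x_u,\tilde x_u)$ has the law in Lemma 4. In particular, $D_u$ and $W_u$ are martingales under $\mathbb Q^*$, and $\mathbb E^*W_n=\mathbb E_{\mathbb Q}W_0=1$. By (10) and Step 2,

$$
\mathbb E^*|W_n-1|=2\,\mathbb E^*(1-W_n)_+=o(1). \tag{12}
$$

Put

$$
\bar D_u=\min(D_u,1),\qquad\chi_u=\mathbb E^*[\chi\mid\mathcal F_u],\qquad e_u=\bar D_{u-1}-\mathbb E^*[\bar D_u\mid\mathcal F_{u-1},t_u].
$$

Concavity gives $e_u\ge0$. By (12),

$$
\sum_u\mathbb E^*e_u=\mathbb E^*\bar D_0-\mathbb E^*\bar D_n\le\mathbb E^*(D_n-1)_+\le\mathbb E^*|W_n-1|=o(1).
$$

Condition on $\mathcal F_{u-1}$ and $t_u$. Then $\bar D_u$ is a function of $\tilde x_u$ alone. The variable $\chi_u$ is a function of $x_u$ alone, since the tilded values play no part in generating the later entries or $\chi$. Lemma 4 yields

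$$
\mathbb E^*[(\bar D_u\chi_u)^m\mid\mathcal F_{u-1},t_u]\ge\big(\bar D_{u-1}\,\mathbb E^*[\chi_u\mid\mathcal F_{u-1},t_u]\big)^m-me_u .
$$

Apply Jensen's inequality in $t_u$, take expectations and sum over $u$. This gives

$$
\mathbb E^*[\bar D_n\chi]\ge\mathbb E^*[(\bar D_n\chi_n)^m]\ge\big(\mathbb E^*[\bar D_0\chi]\big)^m-o(1). \tag{13}
$$

*Step 4: returning to $\mathbb Q$.* By Step 2 and (9), the left side of (13) is at most $\mathbb P^B(\mathcal D,s_i\in G_i)+o(1)$.

Under $\mathbb Q$, the index $j$ is independent of the run, and $G_i$ contains at least a fraction $\delta-o(1)$ of $J$. So $\mathbb E^*[\bar D_0\chi]\ge\delta\,\mathbb E^*\bar D_0-o(1)$. Finally, Step 2, (9) and (10) give

$$
\mathbb E^*\bar D_0\ge\mathbb E^*\bar D_n\ge\mathbb E_{\mathbb Q}D_n-\mathbb E_{\mathbb Q}(W_n-1)_+-o(1)=\mathbb P^B(\mathcal D)-o(1).
$$

Substituting these bounds in (13) completes the proof. □

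### C. Proofs of propositions

**Reduction to finite alphabets.** Along an increasing sequence of finite partitions that generates the Borel sets, quantized divergences converge to the original ones [20]. Assumption 1, membership in $\Phi_c(T)$, decisiveness and the staircase property rest on finitely many strict inequalities, continuous in $f$. They persist under a fine enough quantization. By Lemma 1(b), it suffices to prove all upper bounds for finite alphabets.

*Proof of Propositions 1(a) and 2(a):* Identify each role with its variable. Let $F$ be a set of inactive variables disjoint from a set $V'$, with $|V'\cup F|\le k$. Then $\hat f(V'\cup F)-\hat f(V')$ is the conditional divergence from $\pi^F$ of the empirical law of $X_F$ given $(X_{V'},Y)$. For $n'$ samples, the method of types [19] gives

$$
\mathbb P_{\mathbf s}\big(n'[\hat f(V'\cup F)-\hat f(V')]\ge z\big)\le(n'+1)^\kappa e^{-z},\qquad\kappa=|\mathcal X|^k|\mathcal Y|. \tag{14}
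$$

The following four statements hold together with probability tending to one, uniformly in $\mathbf s$.

1. For all $V\subseteq S$, we have $\hat g(V)/\log p=g(V)+o(1)$. In each confirmation stage, $\hat f(V)=f(V)+o(1)$ for all assayed $V\subseteq S$. This is the law of large numbers.

2. For every $\hat T\subseteq S$, the shortlist has at most $pe^{-\omega}$ members. Indeed, if $V$ shortlists an inactive variable, take $V'=V\cap S$ and $F=V\setminus S$ in (2). The event in (14) then occurs with $z=(|F|-1)\log p+2\omega$. The expected number of such $V$ is at most $k2^k(n+1)^\kappa pe^{-2\omega}=o(pe^{-\omega})$. Apply Markov's inequality.

3. No inactive variable is confirmed. Each stage makes $O(p^k)$ tests on fresh samples. By (14), a test of an inactive variable succeeds with probability at most $(\log^2p+2)^\kappa\exp(-\log^{3/2}p)$.

4. For all $|V|\le k$, we have $\hat g(V)\ge\hat g(V\cap S)-\omega$. This is a union bound in (14) with $z=|F|\log p+\omega$.

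Suppose that $\hat T\subseteq S$ at the start of a stage. By Lemma 1(a) and statement 1, all of $\Phi(\hat T)$ is shortlisted. With statement 2, this proves Proposition 1(a).

Each $j\in\Phi(\hat T)\setminus\hat T$ has a witness $V\subseteq\Phi(\hat T)$ with $f(V)>f(V\setminus j)$, so it is confirmed. After $r$ stages we therefore have $\Phi^{r-1}(\emptyset)\subseteq\hat T\subseteq S$. If $c>C_r$, then $\hat T$ is decisive by Lemma 1(b). Statements 1 and 4 now give $\hat g(V)>\hat g(S)$ for every other $k$-set $V\supseteq\hat T$. For $r>k+1$, use Lemma 1(c). □

*Proof of Proposition 1(b):* Work at a generic rate between the given $c$ and $C_{\rm scr}$, with $T=\emptyset$. Some role $i$ lies outside $\Phi(T)$. All assays are early, so $\mathbb P=\mathbb P^B$. Apply Lemma 3(b). □

*Proof of Proposition 2(b):* Write the budget as $c_0p\log p$, and fix a generic $c\in(c_0,C_r)$. By (1), on every run at least $\delta p$ variables are assayed at most $n=\lfloor c\log p\rfloor$ times, where $\delta=1-c_0/c$.

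First let $r=\infty$. By Lemma 1(c) there is a set $T\ne K$ with $\Phi(T)=T$, and it is not decisive. Here $B=T$. Let $G$ be the set of variables assayed at most $n$ times.

Start with $G_l=\{1,\dots,p\}$ for all $l\in N$, and replace these sets by $G$ one role at a time. Lemma 5 applies at each replacement. Hence $\mathbb P^B(s_l\in G\text{ for all }l\in N)$ is bounded below by a positive constant. By Lemma 3(a), this remains true after intersecting with $\{\hat S\ne S\}$. By (7), the intersection has the same probability under $\mathbb P$.

Now let $r$ be finite. Put $T_a=\Phi^a(\emptyset)$. Let $G^{(a)}$ be the set of variables assayed at most $n$ times in stages $1,\dots,a$. These sets decrease with $a$ and have size at least $\delta p$. The set $G^{(a+1)}$ is determined at the end of stage $a$. We show by induction that, for each $a\le r$, the event

$$
\mathcal E_a=\{s_l\in G^{(a)}\text{ for all }l\notin T_{a-1}\}
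$$

has $\mathbb P$-probability bounded below by a positive constant.

The set $G^{(1)}$ is independent of $\mathbf s$, so $\mathbb P(\mathcal E_1)\ge\delta^k-o(1)$.

For the inductive step, stop the procedure after stage $a$, and form $B$ and $N$ from $T=T_{a-1}$. By (7),

$$
\mathbb P^B\big(s_l\in G^{(a)}\text{ for all }l\in N\big)\ge\mathbb P(\mathcal E_a).
$$

Start with $G_l=G^{(a)}$ for all $l\in N$. For each $i\notin T_a=\Phi(T)$ in turn, replace $G_i$ by $G^{(a+1)}$. By Lemma 5, the probability that $s_l\in G_l$ for all $l\in N$ stays bounded below.

The final event is contained in $\mathcal E_{a+1}$. On it, every role in $N$ lies in $G^{(a)}$, so (7) applies to the stopped procedure and transfers the bound to $\mathbb P$. This completes the induction.

Since $c<C_r$, the set $T_{r-1}$ is not decisive. Form $B$ from it. By (7) and Lemma 3(a),

$$
\mathbb P(\hat S\ne S)\ge\mathbb P(\mathcal E_r)-\mathbb P^B(\hat S=S)=\mathbb P(\mathcal E_r)-o(1).
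$$

The worst-case error is at least this average error. □

*Proof of Proposition 3:* By (4), $C_\infty=0$ exactly when every $T\ne K$ has some $i\notin T$ with $f(i\mid T)>0$. In that case a staircase ordering can be built greedily. Conversely, given a staircase ordering, its first role outside $T$ has this property by supermodularity.

Suppose the model is not a staircase. The upper bound is Proposition 2(a). For the lower bound, fix a generic $c<C_\infty$ and a set $T\ne K$ with $\Phi(T)=T$. The set $H$ of variables assayed more than $n$ times has size at most $\mu/(c\log p)$. By (7) and Lemma 3,

$$
\mathbb P(\hat S=S)\le\mathbb P^B(\hat S=S)+\sum_{i\in N}\mathbb P^B(s_i\in H)\le\frac{k\mu}{cp\log p}+o(1).
$$

Let $c$ increase to $C_\infty$.

Now suppose the model is a staircase. Until an active variable is assayed, the run can be coupled with one that does not depend on $\mathbf s$. So $\mathbb P(\hat S=S)\le k\mu/p+o(1)$, and $\mu^*=\Omega(p)$.

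For the upper bound we use sequential thresholding [8], conditionally on the variables already found. Let $2\theta$ be the least positive value of $f(i\mid T)$. Given $\hat T\subsetneq S$, start with all other variables as candidates. In round $u=1,\dots,\lceil\log_2p\rceil+1$, draw $Au$ fresh samples of $\hat T$ and the candidates, where $A$ is a large integer. Keep the candidates $j$ with $\hat f(\hat T\cup j)-\hat f(\hat T)\ge\theta$. Give up if more than $k+p2^{-u}$ remain.

By Hoeffding's inequality and continuity, there is $\beta>0$ with the following two properties for large $A$. An inactive candidate survives round $u$ with probability at most $e^{-\beta Au}$. An active candidate with $f(j\mid\hat T)>0$ is dropped with probability at most $e^{-\beta Au}$.

By Markov's inequality, outside an event of probability $2\sum_u2^ue^{-\beta Au}$, at most $p2^{-u}$ inactive candidates survive each round $u$, and some active candidate survives all rounds. No inactive candidate then survives the last round. Add the survivors to $\hat T$.

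This pass costs at most $\sum_uAu(2k+2p2^{-u})=O(Ap)$. At most $k$ passes recover $S$. Choosing $A$ large makes the total error at most $\epsilon$. □

*Proof of Proposition 4:* If $c>C_r$, recover $S$ by Proposition 2(a). Estimate the law of $Y$ given the selected variables by add-one frequencies from the first stage. Since $n\to\infty$ and the alphabets are finite, the excess loss tends to zero in probability.

For the converse, measure the distance between two conditional laws by their total variation distance averaged over $X\sim\pi^p$. Two true conditional laws with different supports are at positive distance, because by Assumption 1 one of them depends on a variable that the other ignores. The distance depends only on how the two tuples overlap. It is therefore at least some $\Delta>0$ that does not depend on $p$.

Let $\hat S$ be the support of a true conditional law closest to $\hat Q$. By the inequalities of Pinsker and Jensen, an excess loss below $\Delta^2/2$ implies $\hat S=S$. Proposition 2(b) completes the proof. □

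## References

[1] H. Firouzi, A. O. Hero and B. Rajaratnam, "Two-stage sampling, prediction and adaptive regression via correlation screening (SPARCS)," arXiv:1502.06189; *IEEE Trans. Inf. Theory*, 2017.

[2] J. Fan and J. Lv, "Sure independence screening for ultrahigh dimensional feature space," *J. R. Stat. Soc. B*, 2008.

[3] J. Marchini, P. Donnelly and L. R. Cardon, "Genome-wide strategies for detecting multiple loci that influence complex diseases," *Nature Genetics*, 2005.

[4] M. B. Malyutov and P. S. Mateev, "Planning of screening experiments for a nonsymmetric response function," *Math. Notes*, 1980.

[5] C. Aksoylar, G. K. Atia and V. Saligrama, "Sparse signal processing with linear and nonlinear observations: A unified Shannon-theoretic approach," *IEEE Trans. Inf. Theory*, 2017.

[6] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," *IEEE Trans. Inf. Theory*, 2017.

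[7] J. Haupt, R. M. Castro and R. Nowak, "Distilled sensing: Adaptive sampling for sparse detection and estimation," *IEEE Trans. Inf. Theory*, 2011.

[8] M. L. Malloy and R. D. Nowak, "Sequential testing for sparse recovery," arXiv:1212.1801; *IEEE Trans. Inf. Theory*, 2014.

[9] R. M. Castro, G. Lugosi and P.-A. Savalle, "Detection of correlations with adaptive sensing," arXiv:1311.5366; *IEEE Trans. Inf. Theory*, 2014.

[10] T. Murata and T. Suzuki, "Sample efficient stochastic gradient iterative hard thresholding method for stochastic sparse linear regression with limited attribute observation," arXiv:1809.01765, 2018.

[11] E. Abbe, E. Boix-Adserà and T. Misiakiewicz, "The merged-staircase property: A necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks," arXiv:2202.08658, 2022.

[12] N. Joshi, T. Misiakiewicz and N. Srebro, "On the complexity of learning sparse functions with statistical and gradient queries," *NeurIPS*, 2024.

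[13] J. Spencer, "Threshold functions for extension statements," *J. Combin. Theory A*, 1990.

[14] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 1993.

[15] Y. Steinberg, "Resolvability theory for the multiple-access channel," *IEEE Trans. Inf. Theory*, 1998.

[16] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, 1982.

[17] E. Mossel, K. Oleszkiewicz and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, 2013.

[18] J. Liu, R. van Handel and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Stat. Learn.*, 2020.

[19] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge Univ. Press, 2011.

[20] R. M. Gray, *Entropy and Information Theory*, 2nd ed., Springer, 2011.
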